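\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\dd}[1]{\text{\normalfont\ttfamily #1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bc}{\boldsymbol{c}}
\newcommand{\bq}{\boldsymbol{q}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\inter}{int}
\DeclareMathOperator{\Sol}{Sol}

\title{Convergence of Decision-Diagram-Free Cut Closures\\
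via a Strongly Convex Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence theorem of Qiu and Davarnia for cut
closures generated by decision-diagram-free sets. Under a local covering
condition, the theorem identifies the limit of the closures as the convex hull
of the points of the initial relaxation that all the diagrams accept. The
existing proof studies an extreme point of the limit set by means of
Minkowski's theorem and the cap lemma, and then transfers the cap to a closure
of finite rank. We instead maximize one strongly convex function over each
closure. A single inequality, obtained by expanding a square, shows both that
the maximizers are queried and that their cluster points are feasible. The
proof needs no auxiliary lemma and no separating or supporting hyperplane. It
also shows that one query point per round suffices to optimize such a function.
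\end{abstract}

\noindent\textbf{Keywords:} Decision diagrams; Mixed-integer nonlinear programs;
$S$-free sets; Cut closures; Strong convexity.

\section{Introduction}
\label{sec:introduction}

A convex relaxation of a nonconvex problem can be tightened by deleting an
infeasible neighborhood of one of its extreme points and convexifying what is
left. Doing so at every extreme point and intersecting the results gives a cut
closure. Convexification may restore much of what was deleted, so it is not
evident that repeated closures approach the convex hull of the feasible set.

Qiu and Davarnia \cite{qiu2026} study this question for bounded mixed-integer
nonlinear programs (MINLPs). They relax each constraint by a decision diagram
(DD) and obtain the deleted neighborhoods from one oracle per diagram. Their
main result \cite[Section~4.2, Theorem~3]{qiu2026} states that, if the oracles
satisfy a local covering condition, then the closures convexify all the diagrams
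jointly, although each cut sees only one of them. In this paper, we prove that
theorem, with unchanged hypotheses and conclusion, by a more elementary
argument.

\subsection{Review of Relevant Work}
\label{subsec:review}

Cuts derived from convex sets with no feasible interior point go back to Balas
\cite{balas1971}. Owen and Mehrotra \cite{owen2001} proved that iterated split
closures of a rational polytope converge to its mixed-integer hull, and Del Pia
and Weismantel \cite{delpia2012} extended this to rational polyhedra. Averkov
\cite[Theorem~3.6]{averkov2011} determined the limit for general fixed families
of forbidden sets. Following his strategy, Bienstock et al.\
\cite{bienstock2020} treated Euclidean balls that a distance oracle supplies at
the extreme points of the current relaxation. The proof in \cite{qiu2026} has
the same structure as that in \cite{bienstock2020}, with the local covering
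condition in place of a computation with balls. It is the simplest earlier proof
of the theorem that we know, and we compare with it in
Section~\ref{subsec:comparison}.

The ideas that we combine are classical. Examining a cluster point of the
optimizers of successive relaxations is the pattern of Kelley's analysis of the
cutting-plane method \cite{kelley1960}. Producing extreme points as farthest
points is familiar from the proof of Straszewicz's theorem
\cite[Theorem~18.6]{rockafellar1970}. Closest in spirit is the work of Kojima
and Tun\c{c}el \cite{kojima2000}, who separate by a sphere to show that
successive semidefinite and linear relaxations of a quadratically constrained
set converge to its convex hull. Their relaxations are built from quadratic
inequalities, whereas the closures considered here are built from oracle calls
at extreme points.

\subsection{Contributions}
\label{subsec:contributions}

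\paragraph{A simpler proof.}
The theorem is due to Qiu and Davarnia; our contribution is the proof. Two
things must be shown: that the oracles are called at suitable points, and that
convexification does not undo the resulting deletions. Strong convexity gives
both. A maximizer of a strongly convex function is an extreme point, so the
oracles are called there. A point that is restored after a ball of radius
$\varepsilon$ around it has been deleted has value at least $\varepsilon^2$
below the maximum. Hence the maximizers cannot accumulate at an infeasible
point.

\paragraph{One query point per round.}
Because the proof follows a single sequence of maximizers, it also applies to a
procedure that calls the oracles only at the current maximizer.

\medskip
Section~\ref{sec:preliminaries} gives the definitions.
Section~\ref{sec:convergence} proves the theorem, derives two corollaries, and
compares the proof with the earlier one. Section~\ref{sec:conclusion} contains
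closing comments.

\section{Preliminaries}
\label{sec:preliminaries}

This section recalls the setting of \cite{qiu2026}.

\subsection{Notation}

We write $\conv$, $\inter$, and $\ext$ for the convex hull, the interior, and
the set of extreme points, and we set $\mathbb{W}\coloneqq\{0,1,2,\dots\}$. The
$\ell_p$-distance from $\bx$ to a nonempty set $\mathcal{S}$ is
$d_p(\bx,\mathcal{S})$, and $\mathcal{B}_p(\bx,r)$ is the closed $\ell_p$-ball
with center $\bx$ and radius $r$. A norm without a subscript is Euclidean.

We use two basic facts about convex sets. The convex hull of a compact subset of
$\R^n$ is compact \cite[Theorem~17.2]{rockafellar1970}. The distance to a
nonempty convex set is a continuous convex function, by the triangle inequality.

\subsection{Problem Formulation}

Consider an MINLP that maximizes $\bc^\top\bx$ over
$\bigcap_{k\in K}\mathcal{G}^k$, where $K$ is finite and nonempty,
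$\mathcal{G}^k\coloneqq\{\bx\in\mathcal{D}:g^k(\bx)\le b_k\}$, and
$\mathcal{D}\subseteq\R^n$ is a compact box in which some coordinates are
required to be integer.

An \emph{interval decision diagram} (IDD) $\dd{D}$ is a finite layered directed
graph with a root, a terminal, and $n$ layers of arcs labeled by compact
intervals. The product of the labels along a root-to-terminal path is a box in
$\R^n$, and $\Sol(\dd{D})$ denotes the union of these finitely many boxes. In
particular, $\Sol(\dd{D})$ is compact. For each $k\in K$, we are given an
\emph{IDD relaxation} of $\mathcal{G}^k$, that is, an IDD $\dd{D}^k$ with
$\mathcal{G}^k\subseteq\Sol(\dd{D}^k)$. We are also given a polytope
$\cP\subseteq\conv(\mathcal{D})$. The set to be convexified is the compact set
\[
    \cQ\coloneqq\cP\cap\bigcap_{k\in K}\Sol(\dd{D}^k),
\]
which may be empty.

\subsection{DD-Free Sets and Cut Closures}

\begin{definition}[DD-free-set oracle \cite{qiu2026}]
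\label{def:oracle}
A convex set is \emph{DD-free} with respect to $\dd{D}$ if its interior is
disjoint from $\Sol(\dd{D})$. A \emph{DD-free-set oracle} for $\dd{D}$ assigns
to each $\bx\notin\Sol(\dd{D})$ a DD-free set $\cC(\bx)$ that has $\bx$ in its
interior, and to each $\bx\in\Sol(\dd{D})$ the set $\cC(\bx)=\emptyset$.
\end{definition}

Given an oracle $\cC^k(\cdot)$ for each $\dd{D}^k$, the \emph{cut closures} are
\begin{equation}
\label{eq:closure}
    \cP_0\coloneqq\cP,
    \qquad
    \cP_{t+1}\coloneqq
    \bigcap_{\bx\in\ext(\cP_t)}\ \bigcap_{k\in K}
    \conv\bigl(\cP_t\setminus\inter(\cC^k(\bx))\bigr),
    \qquad
    \cP_\infty\coloneqq\bigcap_{t\in\mathbb{W}}\cP_t.
\end{equation}
The intersection defining $\cP_{t+1}$ is taken within $\cP_t$, so that an empty
closure stays empty.

\section{Convergence of Cut Closures}
\label{sec:convergence}

Theorem~\ref{thm:main} is the convergence theorem of \cite{qiu2026}.
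Corollary~\ref{cor:balls} recovers its application to $\ell_p$-balls and their
enlargements, and Corollary~\ref{cor:single} treats one query point per round.

\subsection{Global Convergence}
\label{subsec:global}

\begin{theorem}[Qiu and Davarnia]
\label{thm:main}
For each $k\in K$, let $\cC^k(\cdot)$ be a DD-free-set oracle for $\dd{D}^k$.
Suppose that the oracles satisfy the \emph{local covering condition}: whenever
$k\in K$ and $\bz\notin\Sol(\dd{D}^k)$, some open neighborhood $\cU$ of $\bz$
satisfies
\begin{equation}
\label{eq:covering}
    \cU\subseteq\inter(\cC^k(\by))
    \qquad\text{for all }\by\in\cU.
\end{equation}
Then $\cP_\infty=\conv(\cQ)$.
\end{theorem}

\begin{proof}
If $\cP_t$ is compact and contains $\cQ$, then the same holds for each set
$\cP_t\setminus\inter(\cC^k(\bx))$. By induction, the sets $\cP_t$ are compact,
convex, and decreasing, and they contain $\cQ$. Hence
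$\conv(\cQ)\subseteq\cP_\infty$.

Suppose that there is a point $\bw\in\cP_\infty\setminus\conv(\cQ)$. Since
$\conv(\cQ)$ is compact, we can fix $M>0$ so large that the continuous function
\[
    f(\bx)\coloneqq\lVert\bx\rVert^2+M\,d_2(\bx,\conv(\cQ))
\]
satisfies $f(\bw)>\lVert\bq\rVert^2=f(\bq)$ for all $\bq\in\cQ$. (If
$\cQ=\emptyset$, omit the second term.) For every convex combination
$\by=\sum_i\lambda_i\by_i$, we have
\begin{equation}
\label{eq:strong}
    \sum_i\lambda_i f(\by_i)
    \;\ge\;
    f(\by)+\sum_i\lambda_i\lVert\by_i-\by\rVert^2,
\end{equation}
because $\sum_i\lambda_i\lVert\by_i\rVert^2
=\lVert\by\rVert^2+\sum_i\lambda_i\lVert\by_i-\by\rVert^2$ and the second term
of $f$ is convex.

Let $\bx_t$ maximize $f$ over $\cP_t$. By \eqref{eq:strong}, $\bx_t$ is not a
convex combination of other points of $\cP_t$, so $\bx_t\in\ext(\cP_t)$. Since
the sets $\cP_t$ are compact and decreasing, a subsequence of $(\bx_t)$
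converges to some $\bz\in\cP_\infty$. From $f(\bx_t)\ge f(\bw)$ we get
$f(\bz)\ge f(\bw)$, so $\bz\notin\cQ$.

Thus $\bz\notin\Sol(\dd{D}^k)$ for some $k$. Take $\cU$ as in
\eqref{eq:covering} and $\varepsilon>0$ with
$\mathcal{B}_2(\bz,\varepsilon)\subseteq\cU$. Along the subsequence, choose $t$
such that $\bx_t\in\cU$ and $f(\bx_t)<f(\bz)+\varepsilon^2$. By
\eqref{eq:closure} and \eqref{eq:covering},
\begin{equation}
\label{eq:restored}
    \bz\in\cP_{t+1}
    \subseteq\conv\bigl(\cP_t\setminus\inter(\cC^k(\bx_t))\bigr)
    \subseteq\conv(\cP_t\setminus\cU).
\end{equation}
So $\bz$ is a convex combination of points $\by_i$ with $f(\by_i)\le f(\bx_t)$
and $\lVert\by_i-\bz\rVert\ge\varepsilon$. Now \eqref{eq:strong} gives
$f(\bx_t)\ge f(\bz)+\varepsilon^2$, contrary to the choice of $t$.
\end{proof}

\subsection{Consequences}
\label{subsec:consequences}

The ball, expanded-box, and expanded-ball oracles of \cite{qiu2026} all satisfy
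the hypothesis of the next corollary. Its proof is the computation of
\cite{bienstock2020,qiu2026}, which we include for completeness.

\begin{corollary}[\cite{qiu2026}]
\label{cor:balls}
Fix $p\in[1,\infty]$. For each $k\in K$, let $\cC^k(\cdot)$ be a DD-free-set
oracle for $\dd{D}^k$ such that
$\mathcal{B}_p\bigl(\bx,d_p(\bx,\Sol(\dd{D}^k))\bigr)\subseteq\cC^k(\bx)$ for
all $\bx\notin\Sol(\dd{D}^k)$, where $\Sol(\dd{D}^k)\ne\emptyset$. Then
$\cP_\infty=\conv(\cQ)$.
\end{corollary}

\begin{proof}
Given $\bz\notin\Sol(\dd{D}^k)$, let $r\coloneqq d_p(\bz,\Sol(\dd{D}^k))>0$ and
$\cU\coloneqq\inter(\mathcal{B}_p(\bz,r/3))$. All $\bx,\by\in\cU$ satisfy
$\lVert\bx-\by\rVert_p<2r/3<d_p(\by,\Sol(\dd{D}^k))$. This gives
\eqref{eq:covering}, and Theorem~\ref{thm:main} applies.
\end{proof}

Once $f$ is fixed, the proof of Theorem~\ref{thm:main} uses only the oracle
calls at $\bx_t$. To maximize a given strongly convex function, the other calls
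can therefore be omitted.

\begin{corollary}
\label{cor:single}
In the setting of Theorem~\ref{thm:main}, suppose that $\cQ\ne\emptyset$, and
let $f(\bx)\coloneqq\lVert\bx\rVert^2+h(\bx)$, where $h:\R^n\to\R$ is continuous
and convex. Starting from $\cR_0\coloneqq\cP$, let $\bx_t$ maximize $f$ over
$\cR_t$ and set
\[
    \cR_{t+1}\coloneqq
    \bigcap_{k\in K}\conv\bigl(\cR_t\setminus\inter(\cC^k(\bx_t))\bigr).
\]
Then every cluster point of $(\bx_t)$ belongs to $\cQ$ and maximizes $f$ over
$\cQ$.
\end{corollary}

\begin{proof}
As before, $f$ satisfies \eqref{eq:strong}, and the sets $\cR_t$ are compact,
convex, and decreasing and contain $\cQ$. A cluster point $\bz$ therefore lies
in every $\cR_t$ and satisfies $f(\bz)\ge\max_{\cQ}f$. The last paragraph of the
proof of Theorem~\ref{thm:main}, with $\cR_t$ in place of $\cP_t$, rules out
$\bz\notin\cQ$.
\end{proof}

For example, let $h(\bx)=M\bc^\top\bx$ with $M>0$, and suppose that
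$\cP\subseteq\mathcal{B}_2(\boldsymbol{0},\rho)$. Then every cluster point $\bz$
lies in $\cQ$ and satisfies
$\bc^\top\bz\ge\max_{\bq\in\cQ}\bc^\top\bq-\rho^2/M$. This is a statement about
convergence only, since each round requires a convex maximization.

\subsection{Comparison with the Earlier Proof}
\label{subsec:comparison}

The first paragraph of our proof, including the compactness of convex hulls, is
shared with \cite{qiu2026}, as is the use of the covering condition in
\eqref{eq:restored}. For the inclusion $\cP_\infty\subseteq\conv(\cQ)$, the
proofs in \cite{bienstock2020,qiu2026} rest on two further results about a
compact convex set $\mathcal{S}\subseteq\R^n$:
\begin{itemize}
    \item \emph{Minkowski's theorem} \cite[Corollary~1.4.5]{schneider2014}:
    $\mathcal{S}=\conv(\ext(\mathcal{S}))$.
    \item \emph{The cap lemma} \cite[Lemma~1.4.6]{schneider2014}: if $\cU$ is an
    open neighborhood of $\bz\in\ext(\mathcal{S})$, then some closed halfspace
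    $H$ satisfies $\bz\in\inter(H)$ and $\mathcal{S}\cap H\subseteq\cU$.
\end{itemize}
The usual proof of the first is an induction on the dimension using supporting
hyperplanes, and the second comes from the strict separation theorem. They yield
an infeasible extreme point of $\cP_\infty$ and a small cap around it. A
compactness argument then shows that the same halfspace cuts a small cap from
some $\cP_t$. Finally, an extreme point of $\cP_t$ is found in that cap by
minimizing a linear function and passing to an extreme point of the optimal
face.

Our proof uses neither result, and it does not reprove them. It constructs no
cap, and it never needs to know that $\bz$ is an extreme point of $\cP_\infty$.
Moreover, the query points are chosen first and $\bz$ is defined as their limit,
so a query point near $\bz$ exists automatically. All that remains is to apply
\eqref{eq:strong} twice.

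\begin{remark}
A reader who prefers to quote Minkowski's theorem can drop $f$ and still avoid
caps. Let $\bz\in\cP_\infty\setminus\cQ$, and take $k$ and $\cU$ as in
\eqref{eq:covering}. Then $\bz\in\conv(\cP_t\setminus\cU)$ for every $t$: as in
\eqref{eq:restored} if $\cU$ contains an extreme point of $\cP_t$, and by
Minkowski's theorem if it does not. By Carath\'eodory's theorem, $\bz$ is a
convex combination of $n+1$ points of $\cP_t\setminus\cU$. Along a subsequence,
these points and their weights converge, which gives
$\bz\in\conv(\cP_\infty\setminus\cU)$ and hence $\bz\notin\ext(\cP_\infty)$.
Therefore $\cP_\infty=\conv(\ext(\cP_\infty))\subseteq\conv(\cQ)$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

We have derived the convergence theorem for DD-free cut closures from one
inequality for a strongly convex function. The proof uses only that $\cP$ is
compact and convex, that the sets $\Sol(\dd{D}^k)$ are closed, and that the
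interiors of the oracle sets avoid them and satisfy the local covering
condition. It therefore applies without change to any compact convex initial
relaxation, to any nonempty family of closed constraint sets, and to forbidden
regions that are not convex.

\begin{thebibliography}{10}

\bibitem{averkov2011}
G.~Averkov.
On finite generation and infinite convergence of generalized closures from the
theory of cutting planes.
arXiv:1106.1526, 2011.

\bibitem{balas1971}
E.~Balas.
Intersection cuts---a new type of cutting planes for integer programming.
\emph{Operations Research} 19(1):19--39, 1971.

\bibitem{bienstock2020}
D.~Bienstock, C.~Chen, and G.~Mu\~noz.
Outer-product-free sets for polynomial optimization and oracle-based cuts.
\emph{Mathematical Programming} 183:105--148, 2020.
The proof discussed here is that of Theorem~3.3 in the April 2017 version of
arXiv:1610.04604.

\bibitem{delpia2012}
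A.~Del Pia and R.~Weismantel.
On convergence in mixed integer programming.
\emph{Mathematical Programming} 135:397--412, 2012.

\bibitem{kelley1960}
J.~E. Kelley, Jr.
The cutting-plane method for solving convex programs.
\emph{Journal of the Society for Industrial and Applied Mathematics}
8(4):703--712, 1960.

\bibitem{kojima2000}
M.~Kojima and L.~Tun\c{c}el.
Cones of matrices and successive convex relaxations of nonconvex sets.
\emph{SIAM Journal on Optimization} 10(3):750--778, 2000.

\bibitem{owen2001}
J.~H. Owen and S.~Mehrotra.
A disjunctive cutting plane procedure for general mixed-integer linear programs.
\emph{Mathematical Programming} 89:437--448, 2001.

\bibitem{qiu2026}
J.~Qiu and D.~Davarnia.
Intersection cuts for mixed-integer nonlinear programs via
decision-diagram-free sets.
arXiv:2611.19197, 2026.

\bibitem{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

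\bibitem{schneider2014}
R.~Schneider.
\emph{Convex Bodies: The Brunn--Minkowski Theory}.
Second edition, Cambridge University Press, 2014.

\end{thebibliography}

\end{document}
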